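# Variational excess risk bounds logarithmic in the sequence length for general state space models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variational autoencoders for state space models with a backward factorized encoder and $d$ parameters, trained on $n$ independent sequences of length $T$. Gassiat and Le Corff proved an oracle inequality whose remainder is $dT^3/n$ up to logarithms. We show that the optimal order under their assumptions is $dT/n$, again up to logarithms. Our main result removes this last factor $T$ when the evidence lower bound has a summable memory of the observations. The expected risk is then at most a constant times the sum of the oracle risk and $d\log(nT)/n$. The constant in front of the oracle risk can be taken close to one when $n$ is large compared with $d\log(nT)$. The remainder is minimax optimal, logarithm included. No mixing is required of the data or of the latent chain. We verify the assumptions for Gaussian backward kernels driven by contracting recurrent networks.

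## 1 Introduction

A variational autoencoder (VAE) fits a latent variable model, the decoder, together with an approximation of its posterior, the encoder, by maximizing the evidence lower bound (ELBO). For sequential data, the decoder is often a state space model. The encoder can then copy the backward Markov structure of the smoothing distribution, as in Campbell et al. (2021) and Chagneux et al. (2024).

Tang and Yang (2021) obtained a general oracle inequality for VAEs. Building on it, Gassiat and Le Corff (2024, Theorem 3.1) treated $n$ independent sequences of length $T$, with strongly mixing decoders and encoders. They showed that, with high probability, the risk of the trained VAE is at most
$$
(1+\gamma)\mathsf E_T+C(1+\gamma^{-1})\frac{dT^3}{n}\log(dn)(\log n)^{1/\alpha},\tag{1}
$$
where $\mathsf E_T$ is the smallest risk in the model and $\alpha$ is a tail exponent. They left open how to weaken the mixing assumptions.

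The role of $T$ has been studied further for maximum likelihood. Bounds free of $T$ hold in Hellinger distance for well-specified models (Zhang, 2006; Foster et al., 2024), and Shekhtman et al. (2025) turn them into parameter bounds under regularity conditions. Passing to the Kullback–Leibler risk by the usual comparisons (Birgé and Massart, 1998; Grünwald and Mehta, 2020) costs the range of the loglikelihood ratio, which is of order $T$. For misspecified autoregressive models, Xu et al. (2026) accordingly obtain remainders linear in $T$, and give worst-case lower bounds. Lehéricy (2021) reaches polylogarithmic remainders for misspecified hidden Markov models, but needs the true process to mix and to forget its past exponentially fast. Aubert et al. (2024) allow general dependence, for a random loss evaluated along the observed trajectory.

In this paper, we bound the same risk as in (1), for the same estimator.

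- When the ELBO has summable memory, we prove an oracle inequality with remainder of order $(d/n)\log(e+nT/d)$, see Theorem 3.1. The dependence within each data sequence is arbitrary. We know of no earlier bound of this kind, even for maximum likelihood.
- Under the assumptions of Gassiat and Le Corff alone, we replace $T^3$ by $T$, see Theorem 3.2.
- We prove that no estimator improves the first rate, or the second beyond logarithms, see Theorem 3.3. An additional condition is therefore necessary to remove the factor $T$.
- We show that summable memory follows from stability of the encoder and growth bounds on the decoder, see Proposition 3.6. The latent chain need not be ergodic.

The proof treats the exponential of the ELBO as an unnormalized density on the observations, as Saremi (2020) does for a different purpose. After normalization, these densities have Rényi divergences comparable to their Kullback–Leibler divergences, uniformly in $T$. We prove concentration under the density attached to the oracle, and transfer it to the data by a change of measure. The price of this transfer is a small multiple of $\mathsf E_T$.

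Section 2 describes the setting. Section 3 contains the results and applications, and Section 4 discusses their limits. Supporting proofs are in Appendices A to D.

## 2 State space model and variational estimation

Let $\mu$ and $\nu$ be $\sigma$-finite reference measures on the state space $\mathsf X$ and the observation space $\mathsf Y$. For $\theta\in\Theta$, the decoder has initial density $\zeta$, transition density $m_\theta$ and emission density $y_t\mapsto g_\theta^{y_t}(x_t)$. With $y=y_{0:T}$, its joint density is
$$
p_\theta(x_{0:T},y)=\zeta(x_0)\prod_{t=0}^{T-1}m_\theta(x_t,x_{t+1})\prod_{t=0}^Tg_\theta^{y_t}(x_t).
$$
We write $p_\theta(y)$ for the likelihood, $P_\theta^Y$ for the law of the observations and $P_\theta(\cdot\mid y)$ for the smoothing distribution. For $\varphi\in\Phi$, the encoder $Q_\varphi^y$ has density
$$
q_\varphi^y(x_{0:T})=\prod_{t=0}^Tq^y_{\varphi,t}(x_{t+1},x_t).
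$$
Here $q^y_{\varphi,t}$ is the density of a Markov kernel $Q^y_{\varphi,t}$, and $q^y_{\varphi,T}$ ignores its first argument.

The parameter $\omega=(\theta,\varphi)$ lies in a compact set $\Omega=\Theta\times\Phi\subset\mathbb R^d$ of diameter at most $d_0$. Throughout, $n,T,d\ge1$. The ELBO is
$$
F_\omega(y)=\mathbb E_{Q_\varphi^y}\Big[\log\frac{p_\theta(X_{0:T},y)}{q_\varphi^y(X_{0:T})}\Big]=\log p_\theta(y)-\mathrm{KL}\big(Q_\varphi^y\,\|\,P_\theta(\cdot\mid y)\big).
$$
We observe independent sequences $Y^1,\dots,Y^n$ with law $P$ and density $p_{\mathcal D}$. The loss is $\mathsf m_\omega=\log p_{\mathcal D}-F_\omega$, and $\widehat\omega$ is a measurable minimizer of $\mathcal L_n(\omega)=n^{-1}\sum_i\mathsf m_\omega(Y^i)$. The risk and the oracle risk are
$$
R(\omega)=\int\mathsf m_\omega\,dP=\mathrm{KL}(P\|P_\theta^Y)+\mathbb E_P\,\mathrm{KL}\big(Q_\varphi^Y\|P_\theta(\cdot\mid Y)\big),\qquad\mathsf E_T=\min_\Omega R.
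$$
We assume that $\mathsf E_T<\infty$. Since $F_\omega\le\log p_\theta$,
$$
\int e^{F_\omega}\,d\nu^{\otimes(T+1)}\le1,\qquad\text{and hence}\qquad\int e^{-\mathsf m_\omega}\,dP\le1.\tag{2}
$$

## 3 Main results

### 3.1 Notations

We write $Pf=\int f\,dP$, $P_nf=n^{-1}\sum_if(Y^i)$ and $u_+=\max(u,0)$. The constant $C$ may change from line to line.

Two standard facts are used. First, $\Omega$ contains an $\epsilon$-net with at most $(1+2d_0/\epsilon)^d$ points. Second, for every probability measure $\Pi$ and every $h\ge0$, the Donsker–Varadhan inequality gives
$$
Ph\le\mathrm{KL}(P\|\Pi)+\log\Pi e^h.\tag{3}
$$

### 3.2 Assumptions

**H1** There are $L>0$ and a function $\Gamma$ with $P\Gamma\le LT$ such that, $P$-almost surely, $|F_\omega-F_{\omega'}|\le\Gamma\|\omega-\omega'\|_2$ for all $\omega,\omega'$.

**H2** There are $\alpha>0$ and $D\ge1$ such that $\bar{\mathsf m}=\sup_\omega|\mathsf m_\omega|$ satisfies $P\exp\{(\bar{\mathsf m}/(DT))^\alpha\}\le2$.

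In the proof of (1), the six assumptions of Gassiat and Le Corff serve only to derive H2 and a stronger form of H1, with $P\Gamma^2\le CT^2$. Our main theorem replaces H2 by the following condition of summable memory.

**H3** There are a set $\mathsf Y_0\subset\mathsf Y$ with $P(\mathsf Y_0^{T+1})=1$, a constant $W\ge1$ and a nonincreasing sequence $\beta_k\ge0$ with $\sum_{k\ge0}\beta_k\le W$, such that on $\mathsf Y_0^{T+1}$ every $F_\omega$ is finite and the following hold.

(i) For every splitting of $\{0,\dots,T\}$ into three consecutive blocks, the middle one of length $k\ge0$,
$$
|F_\omega(\mathsf a,\mathsf b,\mathsf c)-F_\omega(\mathsf a',\mathsf b,\mathsf c)-F_\omega(\mathsf a,\mathsf b,\mathsf c')+F_\omega(\mathsf a',\mathsf b,\mathsf c')|\le\beta_k.
$$

(ii) For all $\omega,\omega'$, changing one observation changes $F_\omega-F_{\omega'}$ by at most $W$.

Condition (i) limits the interaction between a past and a future separated by $k$ steps. The data distribution enters H3 only through its support.

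### 3.3 Oracle inequalities and consequences

Set
$$
\Delta=\frac dn\log\Big(e+\frac{2d_0LnT}{d}\Big),\qquad\Delta_x=\Delta+\frac xn.
$$

**Theorem 3.1.** *Assume H1 and H3. There is a universal constant $C$ such that, for every $\gamma\in(0,1]$,*
$$
\mathbb E\,R(\widehat\omega)\le(1+\gamma)\mathsf E_T+e^{CW/\gamma}\big\{\Delta+(1\wedge\Delta)\,\mathsf E_T\big\}.\tag{4}
$$
*If moreover $\Gamma\le LT$, then for every $\omega_0\in\Omega$ and $x>0$, with probability at least $1-3e^{-x}$,*
$$
R(\widehat\omega)\le(1+\gamma)\bar r+e^{CW/\gamma}\big\{\Delta_x+(1\wedge\Delta_x)\,\bar r\big\},\qquad\bar r=\max\{R(\omega_0),\mathcal L_n(\omega_0)\}.\tag{5}
$$

When $\Delta\le\gamma e^{-CW/\gamma}$, the bound (4) is at most $(1+2\gamma)\mathsf E_T+e^{CW/\gamma}\Delta$. For every $n$, including $n=1$, it is at most a constant depending on $W$ times $\mathsf E_T+\Delta$ (take $\gamma=1$). Per time step, the remainder is of order $d\log(nT)/(nT)$.

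*Proof.* Fix $\omega_0\in\Omega$ and put $r=R(\omega_0)$ and $\hat r=\mathcal L_n(\omega_0)_+$. Let
$$
\lambda=6/\gamma,\qquad c=e^{-30W},\qquad K=e^{160\lambda W},
$$
so that $K\ge\max(2\lambda,1/c)$.

*Step 1: normalizing the ELBO.* By (2), $z_\omega=-\log\int_{\mathsf Y_0^{T+1}}e^{F_\omega}d\nu^{\otimes(T+1)}$ belongs to $[0,\infty)$. Let $\Pi_\omega$ be the probability on $\mathsf Y_0^{T+1}$ with density $\pi_\omega=e^{F_\omega+z_\omega}$. We abbreviate the index $\omega_0$ to $0$ and define
$$
\ell=\log\frac{p_{\mathcal D}}{\pi_0},\qquad J=P\ell=\mathrm{KL}(P\|\Pi_0),\qquad f_\omega=\log\frac{\pi_0}{\pi_\omega}+z_\omega,\qquad V_\omega=\mathrm{KL}(\Pi_0\|\Pi_\omega)+z_\omega.
$$
Then $\mathsf m_\omega=\ell+f_\omega$, $r=J+z_0$ and $\mathcal L_n(\omega_0)=P_n\ell+z_0$. We omit the index $\omega$ when it is clear. Proposition B.1 and $z_\omega\ge0$ give
$$
\log\Pi_0e^{-f/4}\le-cV,\qquad\Pi_0[\cosh(2\lambda f)-1]\le e^{KV}-1.\tag{6}
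$$

*Step 2: clipping at a level adapted to $\omega$.* Let $\tau=K(1+V)$. Let $\bar f$ be $f$ clipped to $[-\tau,\tau]$, and let $\tilde f=|f-\bar f|$. On $\{|f|>\tau\}$ we have $e^{2\lambda|f|}\le4(\cosh(2\lambda f)-1)$. By (6),
$$
\Pi_0e^{\lambda\tilde f}-1\le4e^{-2\lambda\tau}KVe^{KV}\le4Ke^{-2K}V\le cV.\tag{7}
$$
With (3), this yields
$$
P\tilde f\le(J+cV)/\lambda.\tag{8}
$$
We also claim that
$$
P\bar f^2\le2K^2\tau(J+V).\tag{9}
$$
If $KV>1$, then $\tau\le2K^2V$, and (9) follows from $\bar f^2\le\tau^2$. If $KV\le1$, then $\tau\le2K$, and (6) gives $\Pi_0f^2\le(e^{KV}-1)/2\le KV$. Apply (3) to $\bar f^2/\tau^2$, using $e^u\le1+2u$ on $[0,1]$. We get $P\bar f^2\le\tau^2J+2KV$, which implies (9).

*Step 3: three maxima over a net.* Let $\epsilon=d/(nLT)$ and let $\mathcal N$ be an $\epsilon$-net of $\Omega$ with $|\mathcal N|\le e^{n\Delta}$. With $s_\omega=1/(K^4\tau_\omega)$, define $U_0=\epsilon P_n\Gamma$ and
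$$
\begin{aligned}
U_1&=\max_{\mathcal N}\big(cV-\tfrac14P_nf-P_n\ell\big)_+,\\
U_2&=\max_{\mathcal N}\big(\lambda P_n\tilde f-cV-P_n\ell\big)_+,\\
U_3&=\max_{\mathcal N}\big(s(P-P_n)\bar f-s^2P\bar f^2\big)_+.
\end{aligned}
$$
Each variable $Z$ inside these parentheses satisfies $\mathbb Ee^{nZ}\le1$. For $U_1$ and $U_2$, this follows from (6), (7) and the change of measure $P(e^{-\ell}h)\le\Pi_0h$, valid for $h\ge0$. For $U_3$, it follows from $e^{-u}\le1-u+u^2$ on $[-1,1]$. A union bound gives
$$
\mathbb P(U_j>\Delta_x)\le e^{-x},\qquad\mathbb EU_j\le2\Delta,\qquad j=1,2,3.\tag{10}
$$
Also $\mathbb EU_0\le d/n\le\Delta$. Since $2s\tau\le1$, we have $U_3\le1$, and replacing one sequence $Y^i$ changes $U_3$ by at most $1/n$.

*Step 4: a pathwise inequality.* Let $\omega\in\mathcal N$ be within $\epsilon$ of $\widehat\omega$. By H1 and the definition of $\widehat\omega$, we have $R(\widehat\omega)\le R(\omega)+\Delta$ and $P_nf\le z_0+U_0$. The definition of $U_1$ then gives
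$$
cV\le\tfrac14(z_0+U_0)+P_n\ell+U_1\le\hat r+U_0+U_1.\tag{11}
$$
The definitions of $U_2$ and $U_3$, with (9) and $2K^{-2}\le c/\lambda$, give
$$
P_n\tilde f\le\frac{\hat r+cV+U_2}{\lambda},\qquad(P-P_n)\bar f\le\frac{J+cV}{\lambda}+K^5(1+V)U_3.
$$
Combining these bounds with (8) and $J\le r$,
$$
\begin{aligned}
R(\omega)&\le J+P_nf+(P-P_n)\bar f+P\tilde f+P_n\tilde f\\
&\le r+U_0+\frac{2r+\hat r+3cV+U_2}{\lambda}+K^5(1+V)U_3.
\end{aligned}
$$
Inserting (11) and using $U_3\le1$, we obtain
$$
R(\widehat\omega)\le r+\frac\gamma6(2r+4\hat r)+\Delta+2K^6\big\{U_0+U_1+U_2+U_3+\hat rU_3\big\}.\tag{12}
$$
If $\Gamma\le LT$, then $U_0\le\Delta$, and (5) follows from (10) and (12).

*Step 5: expectation.* Choose $\omega_0$ with $r=\mathsf E_T$. If $\mathbb Ee^{-Z}\le1$, then $\mathbb EZ_+\le\mathbb EZ+1$. By (2), this applies to $n\mathcal L_n(\omega_0)$ and to $\mathsf m_{\omega_0}(Y^1)$. Hence $\mathbb E\hat r\le r+1/n$ and $P(\mathsf m_{\omega_0})_+\le r+1$.

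Let $U_3^{(i)}$ be $U_3$ computed with $Y^i$ replaced by an independent copy. Then
$$
\mathbb E[\hat rU_3]\le\frac1n\sum_{i=1}^n\mathbb E\Big[\mathsf m_{\omega_0}(Y^i)_+\Big(U_3^{(i)}+\frac1n\Big)\Big]\le3(r+1)\Delta.
$$
We also have $\mathbb E[\hat rU_3]\le\mathbb E\hat r\le r+\Delta$. Therefore $\mathbb E[\hat rU_3]\le3\{\Delta+(1\wedge\Delta)r\}$, and taking expectations in (12) proves (4). ∎

Without H3, the dependence on $T$ is at most linear. The proof, in Appendix A, uses classical truncation arguments.

**Theorem 3.2.** *Assume H1 and H2. There is a constant $C$, depending only on $\alpha,D,L,d_0$, such that for every $x\ge1$, with probability at least $1-4e^{-x}$, for all $\gamma\in(0,1]$,*
$$
R(\widehat\omega)\le(1+\gamma)\mathsf E_T+\frac C\gamma\,\frac{T(\log en)^{1/\alpha}}{n}\Big\{d\log(en)+x^{1/(1\wedge\alpha)}\Big\}.
$$

The choice $x=(d\log en)^{1\wedge\alpha}$ gives (1) with $T$ in place of $T^3$, at the confidence level of Gassiat and Le Corff.

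In the next result, proved in Appendix B, an estimator $\tilde\omega$ is any function of the sample with values in $\Omega$.

**Theorem 3.3.** *In each case below, there are a model and a finite family of data distributions $P$ that satisfy the listed assumptions with absolute constants and $d_0=2$, and for which every estimator obeys the stated bound.*

*(a) For $d\le n$: H1, H2 and the six assumptions of Gassiat and Le Corff hold, $\mathsf E_T\le d/n$, and*
$$
\max_P\mathbb ER(\tilde\omega)\ge\frac{dT}{64n}.
$$
*(b) For $n(T+1)\ge64d$: H1–H3 hold, $\mathsf E_T=0$, and*
$$
\max_P\mathbb ER(\tilde\omega)\ge\frac d{64n}\log\frac{n(T+1)}d.
$$
*(c) For $d=1$ and $n=T+1$: H1 and H3 hold, $\mathsf E_T\le2+\log n$, and*
$$
\max_P\{\mathbb ER(\tilde\omega)-\mathsf E_T\}\ge\frac{\log2}8.
$$

By (a), Theorem 3.2 is optimal up to logarithms, and H3 cannot be dropped from Theorem 3.1. By (b), $\Delta$ is the exact minimax order.

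By (c), the exponential dependence on $1/\gamma$ is unavoidable. Indeed, take $\gamma=1/(50+25\log n)$. Any factor replacing $e^{CW/\gamma}$ in (4) must then be at least of order $n/(\log n)^2$.

The first corollary strengthens Corollary 3.2 of Gassiat and Le Corff under H3. Its condition on $\varphi^*$ holds, by the chain rule, when every factor of the encoder is within $\epsilon$ of the exact one in Kullback–Leibler divergence.

**Corollary 3.4.** *Assume H1 with $\Gamma\le LT$, and H3. Suppose that $P=P^Y_{\theta^*}$ for some $\theta^*\in\Theta$, and that some $\varphi^*\in\Phi$ satisfies $\mathrm{KL}(Q^y_{\varphi^*}\|P_{\theta^*}(\cdot\mid y))\le(T+1)\epsilon$ for all $y$. Then for $\gamma\in(0,1]$ and $x>0$, with probability at least $1-3e^{-x}$,*
$$
R(\widehat\omega)\le\big\{1+\gamma+e^{CW/\gamma}(1\wedge\Delta_x)\big\}(T+1)\epsilon+e^{CW/\gamma}\Delta_x.
$$

*Proof.* For $\omega_0=(\theta^*,\varphi^*)$ we have $0\le\mathsf m_{\omega_0}\le(T+1)\epsilon$. Apply (5). ∎

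The second corollary allows H3 to fail on a rare set of observations.

**Corollary 3.5.** *Assume H2. Suppose that $G=\mathsf Y_0^{T+1}$ satisfies $P(G^c)\le(2nT)^{-2}$, and that H1 and H3 hold for $P(\cdot\mid G)$. Then (4) holds with $C$ depending only on $\alpha$ and $D$.*

*Proof.* Let $\delta=P(G^c)$. The risk under $P(\cdot\mid G)$ is $R'(\omega)=(1-\delta)^{-1}P(\mathsf m_\omega\mathbf 1_G)-\log(1-\delta)$. By H2, $P\bar{\mathsf m}^2\le CT^2$, so the Cauchy–Schwarz inequality gives $\sup|R'-R|\le CT\sqrt\delta\le C/n$.

Conditionally on all sequences lying in $G$, Theorem 3.1 bounds the mean of $R'(\widehat\omega)$. The complementary event contributes at most $n\delta\sup R\le C/n$. Both errors are absorbed since $\Delta\ge1/n$. ∎

### 3.4 Applications

We first give conditions on the kernels that imply H1 and H3. Let $w:\mathsf X\to[1,\infty)$ and $\bar w(x,x')=w(x)+w(x')$. Let $\rho\in(0,1)$ and $A,\kappa,L_0\ge1$, and let $g_\circ$ be a positive function on $\mathsf Y_0$. The following are required for all parameters, all $t$ and all observations in $\mathsf Y_0$.

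**A1** For all $x,x'$, $\sup_B|Q^y_{\varphi,t}(x,B)-Q^y_{\varphi,t}(x',B)|\le\rho$ and $Q^y_{\varphi,t}w^2(x)\le A$.

**A2** If $k\ge0$ and $y_s=y'_s$ whenever $|s-t|<k$, then $|\log q^y_{\varphi,t}-\log q^{y'}_{\varphi,t}|\le\rho^k\bar w$.

**A3** We have $|\log\zeta|\le w$, $|\log m_\theta|\le\bar w$, $|\log q^y_{\varphi,t}|\le\bar w$ and $|\log g_\theta^{y_t}-\log g_\circ(y_t)|\le\kappa w$. As functions of the parameters, $\log m_\theta$ and $\log q^y_{\varphi,t}$ are $L_0\bar w$-Lipschitz, and $\log g_\theta^{y_t}$ is $L_0w$-Lipschitz.

**Proposition 3.6.** *Assume A1–A3 and $P(\mathsf Y_0^{T+1})=1$. Then H1 holds with $\Gamma=LT$ and $L=C\kappa L_0$, and H3 holds with $W=C\kappa$. The constant $C$ depends only on $\rho$ and $A$.*

The proof is in Appendix D. In the examples below, constants depend on the stated bounds and on the state and observation spaces, but not on $n$ or $T$.

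**Gaussian backward kernels with recurrent networks.** Let $\mathsf X=\mathbb R^p$, let $\zeta$ be Gaussian, and suppose that $\mathsf Y_0$ lies in a centered ball of radius $\mathsf r$. Consider the following architecture.

- The transition $m_\theta(x,\cdot)$ is Gaussian, with parameters given by a network and a mean of norm at most $C(1+|x|)$.
- The state $s_t=\mathsf{RNN}^\varphi(s_{t-1},y_t)$ starts from a fixed point and stays in a bounded set. The update is a $\rho_0$-contraction in $s_{t-1}$, with $\rho_0<1$. Chagneux et al. (2026) use a similar condition.
- The density $q^y_{\varphi,t}(x,\cdot)$ is Gaussian, with bounded mean and parameters $\mathsf{MLP}^\varphi(x,s_t)$. The input $x$ is absent when $t=T$.
- All covariance eigenvalues lie in a fixed compact subset of $(0,\infty)$. All networks are Lipschitz in their weights, and $\mathsf{MLP}^\varphi$ also in $s_t$, with constants growing at most linearly in the norm of the input.

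The encoding kernels range over a compact family of nondegenerate Gaussian laws, which gives A1 for polynomial $w$. Contraction gives $|s_t-s'_t|\le C\rho_0^k$ when the last $k$ observations agree. It also shows that $s_t$ is $C(1+\mathsf r)$-Lipschitz in $\varphi$.

The Gaussian log-densities, and their gradients in the mean and covariance, are bounded by $C(1+|x|^2+|x'|^2)$. Thus A2 and the conditions of A3 on $\zeta$, $m_\theta$ and $q^y_{\varphi,t}$ hold with $w(x)=C(1+|x|)^3$ and $L_0=C(1+\mathsf r)$. The decoder family may contain random walks and explosive autoregressions.

**Categorical emissions.** In this architecture, let $\mathsf Y$ be finite, with softmax emissions whose logits are given by a network satisfying $|h_\theta(x)|\le C(1+|x|)$. Then A3 holds with $\mathsf Y_0=\mathsf Y$ and $g_\circ=1$, and both $W$ and $L$ are constants. Theorem 3.1 applies to *every* distribution on $\mathsf Y^{T+1}$.

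**Gaussian emission densities.** Let the emission law be $\mathcal N(h_\theta(x),I)$, with $h_\theta$ as above. With $g_\circ$ the standard Gaussian density, A3 holds on the ball of radius $\mathsf r$ with $\kappa=C(1+\mathsf r)$. Suppose that H2 holds and that the $Y_t$ are uniformly sub-Gaussian. Corollary 3.5 with $\mathsf r=C\sqrt{\log(enT)}$ gives
$$
\mathbb ER(\widehat\omega)\le(1+\gamma)\mathsf E_T+(1+\mathsf E_T)\frac dn\exp\Big(\frac C\gamma\sqrt{\log(enT)}\Big).
$$
The last factor grows more slowly than any power of $nT$.

**Maximum likelihood in hidden Markov models.** The proof of Theorem 3.1 uses only (2), H1 and H3, so it also covers $F_\theta=\log p_\theta$. Suppose that $\mu$ is a probability, that $0<\sigma_-\le\zeta,m_\theta\le\sigma_+$, and that $\mu(g_\theta^{y_t})\in(0,\infty)$ with $\mu(g_\theta^{y_t})\le e^B\mu(g_{\theta'}^{y_t})$ for all $\theta,\theta',y_t$. Put $\sigma=\sigma_+/\sigma_-$.

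Two filters updated with the same $k$ observations differ by at most $(1-1/\sigma)^k$ on every set (Cappé et al., 2005, Chapter 4). The likelihood of the future given the current state varies by at most a factor $\sigma$ with that state. Hence
$$
|\log p_\theta(\mathsf c\mid\mathsf a,\mathsf b)-\log p_\theta(\mathsf c\mid\mathsf a',\mathsf b)|\le\sigma(1-1/\sigma)^k,
$$
which gives H3(i) with $\beta_k=2\sigma(1-1/\sigma)^k$. Bounding the factors $\zeta$ or $m_\theta$ that involve $x_t$ shows that $p_\theta(y)/\mu(g_\theta^{y_t})$ varies by at most a factor $\sigma^2$ with $y_t$. This gives H3(ii) with constant $2B+4\log\sigma$. Under H1, the maximum likelihood estimator therefore satisfies (4), with no stationarity, mixing or identifiability condition on the data distribution.

## 4 Discussion

Strong mixing of the decoding and encoding kernels leads to the rate $dT/n$, up to logarithms. What removes the factor $T$ is that the encoder forgets distant observations. The rate is then $(d/n)\log(e+nT/d)$, and long-range dependence in the data costs only a multiple of the oracle risk.

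Some limits remain. For Gaussian emissions we obtain a factor $(nT)^{o(1)}$ rather than a logarithm. The deviation bound (5) involves the empirical loss of one fixed parameter, so it has a deterministic right-hand side only when that loss is controlled, as in Corollary 3.4. Finally, the numerical constants are large, and the results concern a global maximizer of the ELBO.

## References

Aubert, J., Lehéricy, L. and Reynaud-Bouret, P. (2024). General oracle inequalities for a penalized log-likelihood criterion based on non-stationary data. arXiv:2405.10582.

Birgé, L. and Massart, P. (1998). Minimum contrast estimators on sieves: exponential bounds and rates of convergence. *Bernoulli*, 4.

Bowen, R. (1975). *Equilibrium States and the Ergodic Theory of Anosov Diffeomorphisms*. Springer.

Campbell, A., Shi, Y., Rainforth, T. and Doucet, A. (2021). Online variational filtering and parameter learning. *NeurIPS*.

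Cappé, O., Moulines, E. and Rydén, T. (2005). *Inference in Hidden Markov Models*. Springer.

Chagneux, M., Gassiat, É., Gloaguen, P. and Le Corff, S. (2024). Additive smoothing error in backward variational inference for general state-space models. *JMLR*, 25(28).

Chagneux, M., Müller, M., Gloaguen, P., Le Corff, S. and Olsson, J. (2026). Efficient online variational estimation via Monte Carlo sampling. arXiv:2602.06579.

Foster, D., Block, A. and Misra, D. (2024). Is behavior cloning all you need? Understanding horizon in imitation learning. *NeurIPS*.

Gassiat, É. and Le Corff, S. (2024). Variational excess risk bound for general state space models. *TMLR*. Statements are cited from arXiv:2312.09607 (December 2023).

Grünwald, P. and Mehta, N. (2020). Fast rates for general unbounded loss functions: from ERM to generalized Bayes. *JMLR*, 21.

Lehéricy, L. (2021). Nonasymptotic control of the MLE for misspecified nonparametric hidden Markov models. *Electronic Journal of Statistics*, 15.

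Saremi, S. (2020). Unnormalized variational Bayes. arXiv:2007.15130.

Shekhtman, E., Zhou, Y., Ziemann, I., Matni, N. and Tu, S. (2025). Nearly instance-optimal parameter recovery from many trajectories via Hellinger localization. arXiv:2510.06434.

Tang, R. and Yang, Y. (2021). On empirical Bayes variational autoencoder: an excess risk bound. *COLT*.

Xu, Y., Yuan, Y. and Zhan, R. (2026). Autoregressive learning in joint KL: sharp oracle bounds and lower bounds. arXiv:2605.12316.

Zhang, T. (2006). From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Annals of Statistics*, 34.

## A An oracle inequality without summable memory

*Proof of Theorem 3.2.* Put $a=1\wedge\alpha$, $\xi=(\bar{\mathsf m}/(DT))^\alpha$, $\xi_0=2\log(en)$ and $\tau=DT\xi_0^{1/\alpha}\ge1$. Let
$$
u_\omega=\mathsf m_\omega\mathbf 1_{\xi\le\xi_0},\qquad v=\bar{\mathsf m}\mathbf 1_{\xi>\xi_0},
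$$
so that $|u_\omega|\le\tau$ and $|\mathsf m_\omega-u_\omega|\le v$.

*The tail.* By H2, $P(e^{\xi/2}\mathbf 1_{\xi>\xi_0})\le2e^{-\xi_0/2}\le1/n$. On $\{\xi>\xi_0\}$ we have $(v/\tau)^a\le\xi/\xi_0\le\xi/2$. Hence $Pv\le C\tau/n$ and $Pe^{(v/\tau)^a}\le1+1/n$. By subadditivity of $t\mapsto t^a$, $\mathbb E\exp\{(nP_nv/\tau)^a\}\le e$. Therefore $P_nv\le\tau(1+x)^{1/a}/n$ with probability at least $1-e^{-x}$.

*The truncated loss.* For $|u|\le\tau$ we have $u^2\le(2+\tau)(e^{-u}-1+u)$. For $u\le0$ this follows from Taylor's formula, and for $u\ge0$ from $e^{-u}\ge(2-u)/(2+u)$. By (2), $Pe^{-u_\omega}\le1+1/n$, so that
$$
Pu_\omega^2\le3\tau(Pu_\omega+1/n).
$$
Let $\mathcal N$ be a $1/n$-net containing a minimizer $\omega_0$ of $R$, with $\log|\mathcal N|\le Cd\log(en)$. Put $h=(\log|\mathcal N|+x)/n$. By Bernstein's inequality, with probability at least $1-2e^{-x}$, for all $\omega\in\mathcal N$ and $\eta\in(0,1]$,
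$$
|(P-P_n)u_\omega|\le\sqrt{2hPu_\omega^2}+\tau h\le\eta(Pu_\omega+1/n)+3\tau h/\eta.
$$

*Discretization.* If $\|\omega-\omega'\|_2\le1/n$, then $|u_\omega-u_{\omega'}|\le\delta:=\min(\Gamma/n,2\tau)$. Since $e^u\le1+2u$ on $[0,1]$, we have $\mathbb E\exp\{nP_n\delta/(2\tau)\}\le\exp(nP\delta/\tau)\le e^L$. Thus $P_n\delta\le2\tau(L+x)/n$ with probability at least $1-e^{-x}$.

*Conclusion.* Let $\omega\in\mathcal N$ be within $1/n$ of $\widehat\omega$. Then $P_nu_\omega\le P_nu_{\omega_0}+2P_nv+P_n\delta$. On the intersection of the events above,
$$
(1-\eta)Pu_\omega\le(1+\eta)Pu_{\omega_0}+\frac{C\tau}{\eta n}\{d\log(en)+x^{1/a}\}.
$$
Finally, $R(\widehat\omega)\le Pu_\omega+Pv+LT/n$ and $Pu_{\omega_0}\le\mathsf E_T+Pv$. Take $\eta=\gamma/(2+\gamma)$. ∎

## B Additional proofs

**Proposition B.1.** *Assume H3. Let $\Pi,\Pi'$ be two of the laws $\Pi_\omega$, with densities $\pi,\pi'$, and let $S=\log(\pi/\pi')$. Then*
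$$
\log\Pi e^{-S/4}\le-e^{-30W}\mathrm{KL}(\Pi\|\Pi'),\qquad\log\Pi e^{\lambda S}\le e^{80|\lambda|W}\mathrm{KL}(\Pi\|\Pi')\quad\text{for }|\lambda|\ge1.
$$

*Proof.* Let $\pi_t,\pi'_t$ be the conditional densities of $Y_t$ given $Y_{0:t-1}$, and let $\xi_t=\log(\pi_t/\pi'_t)$. Define the following functions of $y_{0:t-1}$:
$$
\Lambda_t(\lambda)=\log\int\pi_te^{\lambda\xi_t}d\nu,\qquad I_t=\int\pi_t\xi_t\,d\nu=\Lambda_t'(0).
$$
Then $S=\sum_t\xi_t$ and $\sum_t\Pi I_t=\mathrm{KL}(\Pi\|\Pi')$. Successive conditioning gives $\Pi\exp\{\lambda S-\sum_t\Lambda_t(\lambda)\}=1$. By the Cauchy–Schwarz inequality,
$$
\log\Pi e^{\lambda S/2}\le\tfrac12\log\Pi\exp\Big\{\sum_t\Lambda_t(\lambda)\Big\}.\tag{13}
$$

We next compare $\Lambda_t$ with $I_t$. By Lemma C.1, $\xi_t$ has oscillation at most $3W$ in $y_t$. The tilted density $\pi_te^{\lambda\xi_t-\Lambda_t(\lambda)}$ is thus within a factor $e^{3|\lambda|W}$ of $\pi_t$. Since $\Lambda_t''(\lambda)$ is the variance of $\xi_t$ under this density, it is within the same factor of $\Lambda_t''(0)$.

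The function $\Lambda_t$ is convex and vanishes at $-1$ and $0$. Taylor's formula gives $I_t=\int_{-1}^0(1+u)\Lambda_t''(u)\,du$, so $2I_t$ is within a factor $e^{3W}$ of $\Lambda_t''(0)$. It follows that
$$
-\Lambda_t(-\tfrac12)\ge\tfrac18\min_{[-1,0]}\Lambda_t''\ge\tfrac14e^{-6W}I_t,
$$
and, for $|\lambda|\ge1$,
$$
0\le\Lambda_t(\lambda)\le\big(|\lambda|+\lambda^2e^{6|\lambda|W}\big)I_t\le e^{8|\lambda|W}I_t.
$$

Lemma C.1 also gives $|\Lambda_t(\lambda)|\le3|\lambda|W$. Moreover, the values of $\Lambda_t(\lambda)$ at two pasts sharing their last $k$ coordinates differ by at most $(|1+\lambda|+|\lambda|)\beta_k$.

Apply Lemma C.2 to $u_t=-\Lambda_t(-1/2)$ with $s=2$. With (13), this gives $\log\Pi e^{-S/4}\le-\frac18e^{-26W}\mathrm{KL}(\Pi\|\Pi')$, which implies the first bound. For $|\lambda|\ge1$, apply it to $u_t=\Lambda_t(\lambda)$ with $s=3|\lambda|$. This gives $\log\Pi e^{\lambda S/2}\le e^{38|\lambda|W}\mathrm{KL}(\Pi\|\Pi')$. Replacing $\lambda$ by $2\lambda$ proves the second bound. ∎

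*Proof of Theorem 3.3.* By comparison of volumes, for every integer $M\ge2$ the unit ball of $\mathbb R^d$ contains $M^d$ points at mutual distances at least $1/M$.

(a) Let $\mathsf Y=\{0\}\cup(\{1,\dots,d\}\times\{\pm1\})$, and let the probability $\nu$ give mass $1/(4n)$ to every nonzero point. There is a single decoder. Under it, the states are independent and uniform on $\{\pm1\}$, and the observations are i.i.d. with law $\nu$ and independent of the states.

Index the encoders by $u\in\{\pm1\}^d$, identified with a $1/2$-separated subset of the unit ball. Under $Q_u^y$ the states are independent. They equal $1$ with probability $3/4$ if $y_0=(j,-u_j)$ for some $j$, and with probability $1/2$ otherwise.

For $v\in\{\pm1\}^d$, obtain $P_v$ from $\nu^{\otimes(T+1)}$ by changing only the law of $Y_0$: for each $j$, move the mass of $(j,-v_j)$ to $(j,v_j)$.

With $\mu$ uniform, all decoder densities equal $1$, all encoding kernel densities lie in $[1/2,3/2]$, and $p_{\mathcal D}\in\{1,2\}$ almost surely. As the parameters are $1/2$-separated, all the mixing, Lipschitz and moment conditions in the statement hold with absolute constants.

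Let $k_0=\frac34\log\frac32+\frac14\log\frac12>\frac18$. The risk of $u$ under $P_v$ is
$$
\frac{d\log2}{2n}+\frac{(T+1)k_0}{2n}\,\#\{j:u_j\ne v_j\}.
$$
In particular, $\mathsf E_T\le d/n$. Now draw $v$ uniformly. With probability $(1-\frac1{2n})^n\ge\frac12$, no sequence starts with $(j,\pm1)$, and then $v_j$ is uniform given the sample. Every estimator thus errs on at least $d/4$ coordinates on average, which proves (a).

(b) Put $N=n(T+1)$, $M=\lfloor(N/d)^{1/3}\rfloor\ge4$ and $\epsilon^2=d\log M/(4N)$. Then $\epsilon\le1/(2M)$ and $\log M\ge\frac14\log(N/d)$. Let $\Theta$ be a $1/M$-separated subset of the unit ball with $M^d$ points, and let $\mathsf X$ be a single point. Let $\nu$ be uniform on $\mathsf Y=\{\pm1\}^\Theta$, and take the emission density $g_\theta(z)=1+\epsilon z_\theta$, $z\in\mathsf Y$. The data distributions are the $P_\theta^Y$, so $\mathsf E_T=0$.

We have $|\log g_\theta-\log g_{\theta'}|\le3\epsilon\le\frac32\|\theta-\theta'\|_2$ for $\theta\ne\theta'$. Hence H1–H3 hold with absolute constants and $\beta_k=0$.

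Next, $\mathrm{KL}(g_\theta\nu\|\nu)\le\epsilon^2$. By Fano's inequality, under the uniform prior every estimator is wrong with probability at least
$$
1-\frac{N\epsilon^2+\log2}{d\log M}\ge\frac14.
$$
Pinsker's inequality on the coordinates $\theta$ and $\theta'$ gives $\mathrm{KL}(g_\theta\nu\|g_{\theta'}\nu)\ge\epsilon^2$. The average risk is therefore at least $(T+1)\epsilon^2/4=d\log M/(16n)$, which proves (b).

(c) Let $\mathsf X$ be a single point, $\mathsf Y=\{0,\pm1\}$ and $\Theta=\{\pm1\}$. Under $\theta$, the symbols $\theta$, $-\theta$ and $0$ have probabilities $\frac1{2n}$, $\frac1{4n}$ and $1-\frac3{4n}$. Emission ratios are at most $2$, so H1 and H3 hold.

For $v=\pm1$, let $P_v$ give mass $\frac1{2n}$ to $(v,\dots,v)$ and the remaining mass to $(0,\dots,0)$. Bounding the divergence by the cross-entropy,
$$
R(v)\le-n\log\Big(1-\frac3{4n}\Big)+\frac12\log(2n)\le2+\log n.
$$
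Moreover, $R(-v)-R(v)=(\log2)/2$. With probability at least $1/2$, all observed sequences are zero. Under the uniform prior on $v$, every estimator is thus wrong with probability at least $1/4$, which proves (c). ∎

## C Technical results

We keep the notation of Proposition B.1. All observations lie in $\mathsf Y_0$.

**Lemma C.1.** *Assume H3.*

*(i) If two pasts share their last $k$ coordinates, the corresponding densities $\pi_t$ are within a factor $e^{\beta_k}$ of each other.*

*(ii) For every function $h\ge0$ of $Y_{t:T}$, $e^{-W}\Pi h\le\Pi[h\mid Y_{0:t-1}]\le e^W\Pi h$.*

*(iii) For every past, the function $y_t\mapsto\xi_t$ has oscillation and absolute value at most $3W$.*

*Proof.* When $\mathsf b$ has length $k$, H3(i) gives
$$
\pi(\mathsf a,\mathsf b,\mathsf c)\,\pi(\mathsf a',\mathsf b,\mathsf c')\le e^{\beta_k}\pi(\mathsf a',\mathsf b,\mathsf c)\,\pi(\mathsf a,\mathsf b,\mathsf c').
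$$
Integrate over $\mathsf c'$. With $k=0$, this shows that the marginal densities of initial blocks, which are finite almost everywhere, are finite everywhere. For general $k$, it gives
$$
\pi(\mathsf c\mid\mathsf a,\mathsf b)\le e^{\beta_k}\pi(\mathsf c\mid\mathsf a',\mathsf b).\tag{14}
$$
Integrating out all but the first coordinate of $\mathsf c$ proves (i). The case $k=0$ proves (ii).

For (iii), fix a past $\mathsf a=y_{0:t-1}$ and a future $\mathsf c=y_{t+1:T}$. Up to a term that does not depend on $y_t$,
$$
\xi_t=S(\mathsf a,y_t,\mathsf c)-\log\pi(\mathsf c\mid\mathsf a,y_t)+\log\pi'(\mathsf c\mid\mathsf a,y_t).
$$
Each term has oscillation at most $W$, by H3(ii) and (14). Since $\pi_t$ and $\pi'_t$ both integrate to one, $\inf\xi_t\le0\le\sup\xi_t$. ∎

Expanding a function of summable variation into terms of finite range is a classical device for Gibbs measures (Bowen, 1975). In the next proof all the terms are kept nonnegative, so that the bounds scale with the mean of the sum rather than with $T$.

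**Lemma C.2.** *Assume H3 and let $s\ge1$. For $0\le t\le T$, let $u_t$ be a function of $y_{0:t-1}$ with values in $[0,sW]$. Suppose that its values at two pasts sharing their last $k$ coordinates differ by at most $s\beta_k$. Then $U=\sum_tu_t$ satisfies*
$$
\log\Pi e^U\le e^{10sW}\,\Pi U,\qquad\log\Pi e^{-U}\le-e^{-10sW}\,\Pi U.
$$

*Proof.* We may take $\beta_k=0$ for $k\ge T$. Let $u_{t,k}$ be $u_t$ evaluated after replacing the coordinates of index less than $t-k$ by a fixed point of $\mathsf Y_0$. Define $\underline u_{t,-1}=0$ and, for $j\ge0$,
$$
\underline u_{t,j}=\max_{0\le i\le j}\,(u_{t,2^i}-s\beta_{2^i})_+,\qquad v_{t,j}=\underline u_{t,j}-\underline u_{t,j-1}.
$$
Then $u_t-2s\beta_{2^j}\le\underline u_{t,j}\le u_t$. Hence $u_t=\sum_jv_{t,j}$, a finite sum in which $v_{t,j}$ depends only on the $2^j$ coordinates preceding $t$. Moreover $0\le v_{t,j}\le a_j$, where $a_0=sW$ and $a_j=2s\beta_{2^{j-1}}$ for $j\ge1$. We discard the levels with $a_j=0$. Since $(\beta_k)$ is nonincreasing,
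$$
\sum_j2^ja_j\le sW+4s\sum_{i\ge0}2^i\beta_{2^i}\le9sW=:B.
$$

For $0\le i<2^j$, let $U_{j,i}$ be the sum of the $v_{t,j}$ over $t\equiv i\pmod{2^j}$. The weights $p_j=a_j/B$ satisfy $\sum_j2^jp_j\le1$, so Hölder's inequality gives
$$
\log\Pi e^{\pm U}\le\sum_{j,i}p_j\log\Pi e^{\pm U_{j,i}/p_j}.
$$
The terms of $U_{j,i}/p_j$ lie in $[0,B]$ and depend on disjoint successive blocks. On $[0,B]$ we have $e^v\le1+e^Bv$ and $e^{-v}\le1-e^{-B}v$. Conditioning block by block and using Lemma C.1(ii),
$$
\log\Pi e^{U_{j,i}/p_j}\le e^{B+W}\frac{\Pi U_{j,i}}{p_j},\qquad\log\Pi e^{-U_{j,i}/p_j}\le-e^{-B-W}\frac{\Pi U_{j,i}}{p_j}.
$$
Summing over $j$ and $i$ proves the lemma, because $B+W\le10sW$. ∎

## D Checking assumptions

*Proof of Proposition 3.6.* Let $X_{T+1}$ be a fixed point with $w(X_{T+1})^2\le A$, which exists by A1. Then $\mathbb Ew(X_t)^2\le A$ for every $t$ under every encoder. Write
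$$
F_\omega(y)=\sum_{t=0}^T\log g_\circ(y_t)+\sum_{t=0}^T\psi_t(\omega,y),\qquad\psi_t(\omega,y)=\mathbb E_{Q_\varphi^y}h_t(X_t,X_{t+1}),
$$
where
$$
h_t(x,x')=\mathbf 1_{t=0}\log\zeta(x)+\mathbf 1_{t<T}\log m_\theta(x,x')+\log\frac{g_\theta^{y_t}(x)}{g_\circ(y_t)}-\log q^y_{\varphi,t}(x',x).
$$
By A3, $|h_t|\le4\kappa\bar w$. This decomposition does not involve the filter of the decoder.

*A perturbation bound.* Consider two encoders $Q,Q'$, possibly with different parameters and observations. Suppose that their kernel densities satisfy $|\log q_s-\log q'_s|\le\epsilon_s\bar w$ for all $s$. We claim that, for $|h|\le\bar w$,
$$
|\mathbb E_Qh(X_t,X_{t+1})-\mathbb E_{Q'}h(X_t,X_{t+1})|\le C\sum_{s=t}^T\rho^{s-t}\epsilon_s.\tag{15}
$$
Replace $q_s$ by $q'_s$ successively for $s=T,\dots,t$. Up to sign, the change at step $s$ is
$$
\mathbb E_{Q'}\int(q_s-q'_s)(X_{s+1},x)\,\Psi_s\,\mu(dx).
$$
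Here $\Psi_t=h(x,X_{t+1})$, $\Psi_{t+1}(x)=\int q_t(x,x_t)h(x_t,x)\mu(dx_t)$, and $\Psi_{s+1}=Q_s\Psi_s$ for $s>t$.

By A1, $|\Psi_{t+1}|\le w+A$ and $|\Psi_{t+2}|\le2A$. For $s\ge t+2$, the oscillation of $\Psi_s$ is then at most $4A\rho^{s-t-2}$. Subtracting a constant from $\Psi_s$ does not affect the integral, so we may assume $|\Psi_s|\le C\rho^{s-t}\bar w$ for all $s\ge t$. Since $|q_s-q'_s|\le\epsilon_s\bar w\,(q_s+q'_s)$, the moment bound in A1 proves (15).

*Assumption H1.* Changing $\omega$ to $\omega'$ changes $h_t$ by at most $3L_0\bar w\|\omega-\omega'\|_2$. Apply (15) with $\epsilon_s=L_0\|\omega-\omega'\|_2$. This shows that each $\psi_t$ is $C\kappa L_0$-Lipschitz in $\omega$, and H1 follows by summing over $t$.

*Assumption H3.* Suppose that $y_s=y'_s$ whenever $|s-t|<k$, with $k\ge1$. By A2, the two functions $h_t$ differ by at most $\rho^k\bar w$, and (15) applies with $\epsilon_s=\rho^{(k-s+t)_+}$ for $s\ge t$. Hence
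$$
|\psi_t(\omega,y)-\psi_t(\omega,y')|\le\delta_k:=C\kappa(k+1)\rho^k.
$$
This also holds for $k=0$, because $|\psi_t|\le C\kappa$.

The terms $\log g_\circ(y_t)$ cancel in both parts of H3. Changing one observation therefore changes $F_\omega-F_{\omega'}$ by at most $4\sum_{j\ge0}\delta_j\le C\kappa$, which is H3(ii).

For H3(i), we may suppose that both outer blocks are nonempty. Let $j(t)$ be the larger of the distances from $t$ to these two blocks. The mixed difference of $\psi_t$ is at most $2\delta_{j(t)}$. Furthermore, $j(t)>k/2$, and $j$ takes each value at most twice. We can thus take $\beta_k=4\sum_{j>k/2}\delta_j$. This sequence is nonincreasing, and $\sum_k\beta_k=8\sum_jj\delta_j\le C\kappa$. ∎
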